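# On the Query Complexity of Online Kernel Regression: Multilevel Sampling, Matching Lower Bounds and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernelized Vovk–Azoury–Warmuth forecaster attains the minimax regret rate of online kernel regression, but it reads the entire $T\times T$ Gram matrix. Nyström approximations are known to preserve this rate at subquadratic cost only when the spectrum decays quickly. We determine, up to logarithmic factors, the minimax expected regret of learners that make at most $Q\ge T$ kernel evaluations. Under the standard capacity condition with exponent $\gamma\in(0,1]$, it is
$$T^{\frac{\gamma}{1+\gamma}}+T\,(T/Q)^{\frac1\gamma}+T^{\frac43}Q^{-\frac{2+\gamma}{6\gamma}}.$$
For $\gamma\le2/3$, the optimal regret therefore costs about as many evaluations per round as the effective dimension. For $\gamma>2/3$ it costs polynomially more. In particular, for general bounded kernels, $\tilde\Theta(T^{5/3})$ evaluations are necessary and sufficient for regret $\tilde O(\sqrt T)$. The upper bound comes from a multilevel Nyström method that uses its larger dictionaries only in a few random rounds. The lower bound holds for randomized learners with adaptive queries and unlimited memory and computation.

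## 1 Introduction

Kernel methods access their inputs only through inner products, and the number of these evaluations is a basic measure of their cost. In this paper we study that cost for online regression with the square loss.

An adversary fixes in advance feature vectors $\phi_1,\dots,\phi_T$ in the unit ball of a Hilbert space and labels $y_1,\dots,y_T\in[-1,1]$. Let $K_{st}=\langle\phi_s,\phi_t\rangle$ be the Gram matrix. In round $t$ the learner may adaptively query entries $K_{ss'}$ with $s,s'\le t$. It then predicts $\hat y_t\in\mathbb R$ and observes $y_t$. It has no other access to the features. Its regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{\|f\|\le1}\sum_{t=1}^T(\langle f,\phi_t\rangle-y_t)^2,$$
where the expectation is over its internal randomness. A learner has *budget* $Q$ if it makes at most $Q$ queries on every run.

We measure the difficulty of an instance by the capacity condition
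$$d_{\rm eff}(\mu):=\operatorname{tr}\big(K(K+\mu I)^{-1}\big)\le(T/\mu)^\gamma\qquad\text{for all }\mu>0, \tag{1}$$
with $\gamma\in(0,1]$. Every instance satisfies (1) with $\gamma=1$. We write $\mathcal R_\gamma(T,Q)$ for the minimax regret over learners with budget $Q$ and instances satisfying (1).

### 1.1 Review of Nyström-type forecasters

The forecaster of Vovk (2001) and Azoury and Warmuth (2001), abbreviated VAW, has a kernel version (Gammerman et al., 2004). Under (1), its regret is of the optimal order $T^{\gamma/(1+\gamma)}$. This is also the bound that (1) gives on the effective dimension at the optimal regularization. The forecaster makes $\Theta(T^2)$ queries.

Nyström methods project the features onto the span of a dictionary of past inputs. In well-specified statistical learning, a dictionary about as large as the effective dimension preserves the optimal rate (Rudi et al., 2015). The known online guarantees are much weaker.

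The method of Calandriello et al. (2017) pays an extra factor of the dictionary size in its regret. The PKAWV algorithm of Jézéquel et al. (2019) attains the optimal rate with a dictionary of size $\tilde O(T^{2\gamma/(1-\gamma^2)})$, which is sublinear only for $\gamma<\sqrt2-1$. If all inputs are known in advance, their bound improves to the square of the effective dimension.

**Open issues and motivation.** These results leave two questions unanswered.

- **Question 1.** *Can the optimal regret be attained with a subquadratic number of queries for every $\gamma$?* To our knowledge, no such guarantee is available for any $\gamma\ge\sqrt2-1$. This range includes the basic goal of $\sqrt T$ regret with an arbitrary bounded kernel.
- **Question 2.** *Does the effective dimension determine the cost per round?* The statistical theory suggests a total of $T\cdot T^{\gamma/(1+\gamma)}$ queries. It is unclear whether the larger online bounds reflect the algorithms or the problem.

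### 1.2 Overview of our contribution

Define
$$R_1=T^{\frac{\gamma}{1+\gamma}},\qquad R_2(Q)=T\,(T/Q)^{\frac1\gamma},\qquad R_3(Q)=T^{\frac43}Q^{-\frac{2+\gamma}{6\gamma}}.$$
We prove that $\mathcal R_\gamma(T,Q)=\tilde\Theta(R_1+R_2(Q)+R_3(Q))$ for all $\gamma\in(0,1]$ and $Q\ge T$.**Highlight of results.** Table 1 lists the number of queries associated with regret $\tilde O(R_1)$. The optimal exponent is
$$\beta(\gamma)=\begin{cases}1+\dfrac{\gamma}{1+\gamma},&\gamma\le2/3,\\[3mm]\dfrac{2\gamma(4+\gamma)}{(1+\gamma)(2+\gamma)},&\gamma\ge2/3.\end{cases}$$

| Method | Exponent of $T$ | $\gamma=\frac14$ | $\gamma=\frac12$ | $\gamma=1$ |
|---|---|---|---|---|
| Kernel VAW | $2$ | $2$ | $2$ | $2$ |
| PKAWV | $\min\{2,1+\frac{2\gamma}{1-\gamma^2}\}$ | $23/15$ | $2$ | $2$ |
| PKAWV, inputs known in advance | $1+\frac{2\gamma}{1+\gamma}$ | $7/5$ | $5/3$ | $2$ |
| Algorithm 1 (**ours**) | $\beta(\gamma)$ | $6/5$ | $4/3$ | $5/3$ |
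| Lower bound (**ours**) | $\beta(\gamma)$ | $6/5$ | $4/3$ | $5/3$ |

*Table 1: Total kernel evaluations for the optimal regret, ignoring logarithmic factors.*

- The answer to Question 1 is yes. At most $\tilde O(T^{5/3})$ queries are ever needed, and the exponent improves on that of PKAWV for every $\gamma$.
- The answer to Question 2 is yes exactly when $\gamma\le2/3$. Above this threshold, a weak predictive feature can be hidden behind low-rank noise, and removing that noise dominates the cost.

### 1.3 Other related work

Cesa-Bianchi et al. (2015) proved lower bounds for batch kernel learning with a limited number of evaluations. Fernandez et al. (2019) determined the query complexity of approximating the batch ridge solution to relative error, complementing leverage-score methods (Musco and Musco, 2017). Both lower-bound papers use block-diagonal Gram matrices, as we do for the term $R_2$. Our construction for $R_3$ is different. Minimax regret without a query constraint is well understood (Rakhlin and Sridharan, 2014).

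Another line of work limits the number of stored examples by removal, random updates or approximate linear dependence tests (Dekel et al., 2008; Zhang et al., 2013; Li and Liao, 2023). Our model places no limit on storage.

Our algorithm has several precedents. Sampling by squared residual is due to Deshpande et al. (2006), and Bhaskara et al. (2019) studied it online. We analyze it through a concave monotone map, as Chen et al. (2025) do for randomly pivoted Cholesky. Gaillard and Gerchinovitz (2015) combine a coarse learner that exploits curvature with gradient learners at finer scales. Sampling finer corrections less often is the principle of multilevel Monte Carlo (Giles, 2008).

### 1.4 Organization and notation

**Paper organization.** Section 2 gives the algorithm and its guarantee. Section 3 gives the lower bounds, and Section 4 concludes. The proofs are in the appendices.

**Notation.** Constants in $O$ and $\Omega$ depend only on $\gamma$, and a tilde also hides powers of $\log T$. We write $[T]=\{1,\dots,T\}$ and $\operatorname{clip}(z)=\max\{-1,\min\{1,z\}\}$. The number of queries in round $t$ is $q_t$. We work in the finite-dimensional span of the features and use matrix notation there.

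## 2 Multilevel Nyström Regression with Sharper Query Bounds

### 2.1 Leveraging randomly scheduled corrections

Fix $T\ge2$ and a target regret $R\in[R_1,T]$. Define
$$\mu_j=2^{-j}R,\qquad m_j=(T/\mu_j)^\gamma,\qquad \pi_j=2^{-j}\max\{1,\sqrt{m_j/R}\},\qquad J=\min\{j\ge0:T\pi_j\le m_j\}.$$
We have $1\le m_0\le R_1\le R$ and $m_j\le2^jm_0$. Hence $\pi_j\le2^{-j/2}$ and $1\le J\le\lceil2\log_2T\rceil$. The numbers $p_j=\pi_j/4$ sum to less than one.

The algorithm keeps nested dictionaries $D^0\subseteq\dots\subseteq D^J$. Let $P^j_t$ be the orthogonal projection onto the span of the features indexed by $D^j$, after the dictionary update of round $t$. Set $P_0^j=0$ and
$$\psi^j_t=(I-P^j_t)\phi_t,\qquad\psi^{J+1}_t=0,\qquad\chi^j_t=\psi^j_t-\psi^{j+1}_t\qquad(0\le j\le J).$$
Then $\phi_t=P^0_t\phi_t+\sum_j\chi^j_t$. We call $\chi^j_t$ the $j$-th *band*.

VAW handles the first term in every round. Band $j$ is computed only with probability $p_j$, and its learner compensates with a larger step size.

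> **Algorithm 1: Multilevel Nyström regression.**
> Start with empty dictionaries and $w^0=\dots=w^J=0$. In round $t$:
>
> **(S1)** Draw $\omega_t$ uniformly from $(0,1)$. For $j=0,\dots,J$, compute $\varrho^j_t=\|(I-P^j_{t-1})\phi_t\|^2$ and test it:
> - if $\varrho^j_t>\omega_t\mu_j$, insert $t$ into $D^j,\dots,D^J$ and leave the loop;
> - if $\varrho^j_t\le\omega_t\mu_J$, leave the loop.
>
> **(S2)** Give the feature $P^0_t\phi_t$ to VAW with regularization $1$. Let $\bar y_t$ be its clipped prediction.
>
> **(S3)** Independently select at most one band, choosing band $j$ with probability $p_j$. Set $b_t=\operatorname{clip}\langle w^j,\chi^j_t\rangle$ if band $j$ is selected, and $b_t=0$ if none is. Predict $\hat y_t=\bar y_t+b_t$.
>
> **(S4)** Observe $y_t$ and give VAW the label $2y_t-\bar y_t$. If band $j$ was selected, update
> $$w^j\leftarrow w^j-\frac{\bar y_t-y_t+2b_t}{Rp_j^2}\,\chi^j_t.$$

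To implement these steps with queries, maintain the full Gram matrix of the *core*. The core consists of $D^J$ and the rounds in which band $J$ was selected. Given this matrix, computing $\varrho^j_t$ takes $|D^j|+1$ queries. Using band $j<J$ takes $|D^{j+1}|$ queries, and using band $J$ takes no further queries.

### 2.2 Regret and query bounds

The first lemma controls the dictionaries. Let $\mathcal F_s$ be generated by $\omega_1,\dots,\omega_s$. Put $\ell^j_t=\min\{1,\varrho^j_t/\mu_j\}$, whether or not the algorithm computes $\varrho^j_t$.

**Lemma 1 (Online residuals).** *Assume (1). For all $j\le J$, $s\ge0$ and $\mathcal F_s$-measurable vectors $g$,*
$$\mathbb E\Big[\sum_{t>s}\langle g,\psi^j_t\rangle^2\,\Big|\,\mathcal F_s\Big]\le\mu_j\|g\|^2,\qquad\mathbb E\Big[\sum_{t>s}\ell^j_t\,\Big|\,\mathcal F_s\Big]\le\frac{2m_j}\gamma.$$
*Moreover, $\|\psi^j_t\|^2\le\mu_j\ell^j_t$.*

The second lemma analyzes a single band.

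**Lemma 2 (Regret of a sampled band).** *Fix vectors $\chi_t$ and numbers $r_t\in[-2,2]$. Let $Z_t$ be independent Bernoulli$(p)$ variables. Define*
$$w_1=0,\qquad b_t=\operatorname{clip}\langle w_t,\chi_t\rangle,\qquad w_{t+1}=w_t-\frac{Z_t(r_t+2b_t)}{Rp^2}\chi_t.$$
*Then, for every $\|f\|\le1$,*
$$\mathbb E\sum_tZ_t(2r_tb_t+b_t^2)\le2\sum_tr_t\langle f,\chi_t\rangle+R+\frac2p\sum_t\langle f,\chi_t\rangle^2+\frac{16}R\sum_t\|\chi_t\|^2+\frac{32}{R^2p^2}\sum_{s<t}\langle\chi_s,\chi_t\rangle^2.$$

The usual analysis of sampled gradients would multiply $\sum_t\|\chi_t\|^2$ by $1/p$. Lemma 2 instead charges the gradient noise to the off-diagonal Gram entries, which Lemma 1 makes small.

**Theorem 3 (Guarantee of Algorithm 1).** *Assume (1), let $R\in[R_1,T]$, and put*
$$B=T(T/R)^\gamma+(T^4/R^3)^{\frac{2\gamma}{2+\gamma}}.$$
*Run Algorithm 1 with a cap of $C_\gamma B\log^3T$ queries, where $C_\gamma$ is a sufficiently large constant. Predict zero from the first round in which the cap would be exceeded. Then $\mathrm{Reg}=O(R\log T)$.*

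**Corollary 4.** *For $Q\ge T$, we have $\mathcal R_\gamma(T,Q)=\tilde O(R_1+R_2(Q)+R_3(Q))$.*

## 3 Matching Lower Bounds

### 3.1 The cost of locating an input

The first two terms already arise when each input is a scaled coordinate vector.

**Theorem 5.** *For $Q\ge T$, we have $\mathcal R_\gamma(T,Q)=\Omega(R_1+R_2(Q))$.*

### 3.2 The cost of exposing a weak feature

Let $T\le Q\le T^2$ with $T$ sufficiently large, and set
$$L=\log T,\qquad k=\lceil\sqrt{8Q}\rceil,\qquad n=600k\lceil72L\rceil.$$
Let $U,V\in\mathbb R^{T\times n}$ and $W\in\mathbb R^{n\times n}$ have independent standard Gaussian entries. Let $H\in\mathbb R^{T\times n}$ have as rows the fixed unit vectors $h_s$ of Lemma 13 in Appendix A. Draw the labels $y_t$ as independent uniform signs.

For $a,\sigma>0$, define
$$N=\frac{UU^\top+VV^\top}{\sqrt n}+H(W+W^\top+6\sqrt n\,I)H^\top,$$
$$K_{st}=a^2y_sy_t+\sigma N_{st}\quad(s\ne t),\qquad K_{tt}=a^2+\sigma(8\sqrt n+12\sqrt L). \tag{2}$$
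With high probability this is a Gram matrix, and one coordinate of $\phi_t$ equals $ay_t$. The comparator therefore gains at least $aT$ over the zero prediction.

The signal-to-noise ratio of one entry is of order $\delta^2$, where $\delta=a^2/\sigma$. The noise has rank at most $3n$, so enough queries could cancel it exactly. The next lemma shows that, within the budget, each query reduces the expected loss by only $O(\delta^2)$. This holds even if many queries are concentrated in one round.

**Lemma 6 (Gain per query).** *Suppose $\delta\le1$. Every learner that makes at most $Q$ queries on every symmetric matrix satisfies, on the random instance (2),*
$$\mathbb E(\hat y_t-y_t)^2\ge1-1500\,\delta^2\,\mathbb Eq_t-8T^{-3}\qquad\text{for all }t.$$

**Theorem 7.** *For $\gamma\ge2/3$ and $Q\ge T$, we have $\mathcal R_\gamma(T,Q)=\tilde\Omega(R_3(Q))$.*

### 3.3 Consequences

**Corollary 8 (Tight trade-off).** *For every $\gamma\in(0,1]$ and $Q\ge T$,*
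$$\mathcal R_\gamma(T,Q)=\tilde\Theta\big(R_1+R_2(Q)+R_3(Q)\big).$$
*A budget of $\tilde\Theta(T^{\beta(\gamma)})$ is necessary and sufficient for regret $\tilde O(R_1)$. For general bounded kernels,*
$$\mathcal R_1(T,Q)=\tilde\Theta\Big(\sqrt T+\frac{T^2}Q+\frac{T^{4/3}}{\sqrt Q}\Big).$$

The construction also rules out matching the VAW bound with a per-round query cost polynomial in $\log T$ and in the effective dimension at the chosen regularization.

**Corollary 9.** *Consider instances with $\operatorname{tr}K\le1$. They have $d_{\rm eff}(1)\le1$, and kernel VAW has regret at most $2$ on them. Any learner with regret $\tilde O(1)$ on all of them needs budget $\tilde\Omega(T^{4/3})$.*

## 4 Conclusions

We have determined the trade-off between regret and kernel evaluations up to logarithmic factors. There are two main messages.

1. **The optimal regret never requires the full Gram matrix.** For $\gamma\le2/3$, adversarial data need no more queries than Nyström methods use in the well-specified statistical setting.
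2. **Slow spectral decay creates a separate cost.** For $\gamma>2/3$, exposing weak features is more expensive than representing the leading ones.

Our guarantee concerns expected regret against sequences fixed in advance, with $T$ and $\gamma$ known. Algorithm 1 uses polynomially many arithmetic operations, but we do not claim that this number is optimal. The lower bounds concern query access and do not cover methods that inspect the inputs of a particular kernel.

## Appendix A. Some Auxiliary Lemmas

**Lemma 10 (Published facts).**

*(a) (Vovk, 2001; Azoury and Warmuth, 2001.) Let the features $a_t$ have Gram matrix $G$, and let $|\tilde y_t|\le Y$. The predictions $z_t$ of VAW with regularization $1$ depend on the features only through their inner products. For every $f$,*
$$\sum_t(z_t-\tilde y_t)^2\le\sum_t(\langle f,a_t\rangle-\tilde y_t)^2+\|f\|^2+Y^2\log\det(I+G).$$

*(b) (Davidson and Szarek, 2001.) With probability at least $1-2e^{-x^2/2}$, all singular values of an $i\times n$ standard Gaussian matrix with $i\le n$ lie within $\sqrt i+x$ of $\sqrt n$.*

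*(c) (Laurent and Massart, 2000.) With probability at least $1-2e^{-x}$, a chi-square variable with $i$ degrees of freedom lies within $2\sqrt{ix}+2x$ of $i$.*

*(d) (McCarthy, 1967.) For $A,B\succeq0$ and $\gamma\in(0,1]$, $\operatorname{tr}(A+B)^\gamma\le\operatorname{tr}A^\gamma+\operatorname{tr}B^\gamma$.*

Since $x/(1+x)\le x^\gamma$, condition (1) holds whenever $\operatorname{tr}K^\gamma\le T^\gamma$. By concavity,
$$\operatorname{tr}A^\gamma\le\operatorname{rank}(A)^{1-\gamma}(\operatorname{tr}A)^\gamma\qquad(A\succeq0). \tag{3}$$

The next three lemmas are proved in Appendix D.

**Lemma 11.** *Let $X_t\in\{0,1\}$ be adapted to a filtration $(\mathcal F_t)$. Suppose $M>0$ and $\mathbb E[\sum_{t>s}X_t\mid\mathcal F_s]\le M$ for all $s\ge0$. Then $\Pr(\sum_tX_t\ge i\lceil2M\rceil)\le2^{-i}$ for all integers $i\ge0$.*

The following is a version of the dual certificate of Candès and Tao (2005).

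**Lemma 12.** *Suppose $\frac12\|x\|\le\|G^\top x\|\le2\|x\|$ for all $3k$-sparse $x$. Let $A$ be a set of at most $2k$ row indices, and let $c\in\mathbb R^A$. There is a vector $\xi$ with*
$$(G\xi)_A=c,\qquad\|\xi\|\le2\|c\|,\qquad\|(G\xi)_{A^c}\|_\infty\le4\|c\|/\sqrt k.$$

The last lemma uses the $\ell_1$ argument for expanders of Berinde et al. (2008) and a closure operation familiar from proof complexity (Alekhnovich et al., 2005). Dasarathy et al. (2015) study related tensor-product sketches. We need a statement that is uniform over the support.

**Lemma 13.** *Let $T\ge3$ and $n=600k\lceil72\log T\rceil$. There are unit vectors $h_1,\dots,h_T\in\mathbb R^n$ and, for each $Y\subseteq[T]$ with $|Y|\le k$, a set $X=\operatorname{cl}(Y)\supseteq Y$ with $|X|\le2k$, such that the following holds.*

*Let $F\subseteq([T]\setminus X)^2$ contain at most $k^2$ pairs, with at most $k$ in each row and each column. For every $\Delta\in\mathbb R^F$ there is a matrix $M$, depending linearly on $\Delta$, such that*

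- *$h_s^\top Mh_{s'}=\Delta_{ss'}$ for $(s,s')\in F$;*
- *$h_s^\top Mh_{s'}=0$ if $s\in X$ or $s'\in X$;*
- *$\|M\|_{\rm F}\le2k\|\Delta\|_\infty$.*

## Appendix B. Proofs for Section 2

### B.1 Proof of Lemma 1

Since the dictionaries are nested, $\varrho^j_t$ is nonincreasing in $j$. The second exit in (S1) therefore never prevents an insertion, and
$$t\text{ enters }D^j\iff\varrho^i_t>\omega_t\mu_i\text{ for some }i\le j. \tag{4}$$
Given $\mathcal F_{t-1}$, this event has probability between $\ell^j_t$ and $\sum_{i\le j}\ell^i_t$.

Drop the index $j$ and write $N_t=I-P_t$. If $\varrho_t>0$, an insertion subtracts $N_{t-1}\phi_t\phi_t^\top N_{t-1}/\varrho_t$ from $N_{t-1}$. Hence
$$\mathbb E[N_{t-1}-N_t\mid\mathcal F_{t-1}]\succeq\frac{N_{t-1}\phi_t\phi_t^\top N_{t-1}}{\max\{\mu,\varrho_t\}}. \tag{5}$$

If $t$ is inserted, then $\psi_t=0$. Otherwise $\psi_t=N_{t-1}\phi_t$ and $\varrho_t\le\mu$. In both cases $\|\psi_t\|^2\le\mu\ell_t$, and $\psi_t\psi_t^\top$ is at most $\mu$ times the right side of (5). Summing over $t>s$ and using $N_s\preceq I$ gives the first inequality.

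For the second, define for $N\succeq0$
$$\mathcal T_t(N)=N-\frac{N\phi_t\phi_t^\top N}{\mu+\phi_t^\top N\phi_t}.$$
This map is monotone and concave, because
$$g^\top\mathcal T_t(N)g=\min_{c\in\mathbb R}\big\{(g-c\phi_t)^\top N(g-c\phi_t)+\mu c^2\big\}.$$
By (5), $\mathbb E[N_t\mid\mathcal F_{t-1}]\preceq\mathcal T_t(N_{t-1})$. Jensen's inequality, induction and the Sherman–Morrison formula give
$$\mathbb E[N_t\mid\mathcal F_s]\preceq\Big(I+\mu^{-1}\sum_{s<i\le t}\phi_i\phi_i^\top\Big)^{-1}.$$

Put $\tau_t=\phi_t^\top(\mu I+\sum_{s<i<t}\phi_i\phi_i^\top)^{-1}\phi_t$. Then $\mathbb E[\ell_t\mid\mathcal F_s]\le\min\{1,\tau_t\}\le2\log(1+\tau_t)$. Finally,
$$\sum_{t>s}\log(1+\tau_t)\le\log\det(I+K/\mu)=\int_\mu^\infty d_{\rm eff}(\nu)\,\frac{d\nu}\nu\le\frac{(T/\mu)^\gamma}\gamma.\qquad\blacksquare$$

### B.2 Proof of Lemma 2

Let $g_t=r_t+2b_t$, so that $|g_t|\le4$. When clipping is active, $g_t$ is zero or has the sign of $b_t$. Thus $g_tb_t\le g_t\langle w_t,\chi_t\rangle$.

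Write $pw_t=v_t+e_t$, where
$$v_t=-\frac1R\sum_{s<t}g_s\chi_s,\qquad e_t=-\frac1R\sum_{s<t}\Big(\frac{Z_s}p-1\Big)g_s\chi_s.$$
Expanding $\|v_{t+1}-f\|^2$ and summing gives
$$\sum_tg_t\langle v_t-f,\chi_t\rangle\le\frac R2+\frac8R\sum_t\|\chi_t\|^2.$$

Put $f_t=\langle f,\chi_t\rangle$ and $\varepsilon_t=\langle e_t,\chi_t\rangle$. Since $g_s$ depends only on $Z_1,\dots,Z_{s-1}$, the variable $\varepsilon_t$ is a sum of martingale differences. Therefore
$$\mathbb E\varepsilon_t=0,\qquad\mathbb E\varepsilon_t^2\le\frac{16}{R^2p}\sum_{s<t}\langle\chi_s,\chi_t\rangle^2.$$

The two pathwise inequalities above combine to give
$$p\sum_t(r_tb_t+2b_t^2)\le\sum_t(r_t+2b_t)(f_t+\varepsilon_t)+\frac R2+\frac8R\sum_t\|\chi_t\|^2.$$
Apply $2b_t(f_t+\varepsilon_t)\le pb_t^2+(f_t+\varepsilon_t)^2/p$ and take expectations. As $r_t$ and $f_t$ are deterministic,
$$p\,\mathbb E\sum_t(r_tb_t+b_t^2)\le\sum_tr_tf_t+\frac1p\sum_t(f_t^2+\mathbb E\varepsilon_t^2)+\frac R2+\frac8R\sum_t\|\chi_t\|^2.$$
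Multiply by two and use the independence of $Z_t$ and $b_t$. $\blacksquare$

### B.3 Proof of Theorem 3

We first analyze the algorithm without the cap.

**Regret.** Fix $\|f\|\le1$ and put
$$r_t=\bar y_t-y_t,\qquad c_t=\langle f,P^0_t\phi_t\rangle,\qquad d_t=\langle f,\psi^0_t\rangle.$$
Then $\langle f,\phi_t\rangle=c_t+d_t$ and $d_t=\sum_j\langle f,\chi^j_t\rangle$.

Nestedness gives $\|\chi^j_t\|\le\|\psi^j_t\|$. Also $\langle g,\chi^j_t\rangle^2\le2\langle g,\psi^j_t\rangle^2+2\langle g,\psi^{j+1}_t\rangle^2$ for every $g$. Lemma 1, applied with $g=f$ and with $g=\chi^j_s$, yields
$$\mathbb E\sum_t\langle f,\chi^j_t\rangle^2\le3\mu_j,\qquad\mathbb E\sum_t\|\chi^j_t\|^2\le\frac{2\mu_jm_j}\gamma,\qquad\mathbb E\sum_{s<t}\langle\chi^j_s,\chi^j_t\rangle^2\le\frac{6\mu_j^2m_j}\gamma.$$
The parameters satisfy
$$\frac{\mu_j}{p_j}\le4R,\qquad\frac{\mu_jm_j}R\le m_0\le R,\qquad\frac{\mu_j^2m_j}{R^2p_j^2}\le16R.$$

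Conditionally on all the $\omega_t$, the sequences $r_t$ and $\chi^j_t$ are fixed, so Lemma 2 applies to each band. At most one band is selected in a round. Summing over the bands therefore gives
$$\mathbb E\sum_t(\hat y_t-y_t)^2\le\mathbb E\sum_t(r_t^2+2r_td_t)+O(R\log T). \tag{6}$$

Let $\tilde y_t=2y_t-\bar y_t\in[-3,3]$ and $x_t=\bar y_t-c_t$. Then
$$\begin{aligned}r_t^2+2r_td_t-(c_t+d_t-y_t)^2&=2r_tx_t-(x_t-d_t)^2\\&\le2r_tx_t-\tfrac12x_t^2+d_t^2\\&=\tfrac12\big[(\bar y_t-\tilde y_t)^2-(c_t-\tilde y_t)^2\big]+d_t^2.\end{aligned}$$

Clipping does not increase the loss of VAW against $\tilde y_t$. Indeed, $\bar y_t=1$ implies $\tilde y_t\le1$, and $\bar y_t=-1$ implies $\tilde y_t\ge-1$. The features of VAW span at most $|D^0|$ dimensions, where $D^0$ is the final dictionary. By Lemma 10(a), the bracketed terms sum to at most $1+9|D^0|\log(1+T)$.

Lemma 1 and (4) give $\mathbb E|D^0|\le2R/\gamma$ and $\mathbb E\sum_td_t^2\le R$. Together with (6), this bounds the regret by $O(R\log T)$.

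**Parameter estimates.** By minimality of $J$,
$$T2^{-(J-1)}>\min\{m_{J-1},\sqrt{m_{J-1}R}\}\ge m_0. \tag{7}$$
If $m_{J-1}\le R$, this gives $m_{J-1}^2\le T2^{-(J-1)}m_{J-1}\le Tm_0$. Otherwise, substituting $2^{-(J-1)}=Tm_{J-1}^{-1/\gamma}/R$ gives $m_{J-1}^2\le(T^4/R^3)^{2\gamma/(2+\gamma)}$. In both cases $m_J^2\le4B$.

The sequence $2^{J-j}m_j^2$ is geometric in $j$, and $T\pi_jm_j$ is the maximum of two geometric sequences. Each is therefore largest at $j=0$ or $j=J$. Using (7) and $T\pi_J\le m_J$, we get
$$2^{J-j}m_j^2\le4B,\qquad T\pi_jm_j\le4B\qquad(0\le j\le J). \tag{8}$$

**Queries.** The loop in (S1) passes from $j$ to $j+1$ only if $\omega_t\mu_J<\varrho^j_t\le\mu_j$. This has conditional probability at most $2^{J-j}\ell^j_t$. We also have $\sum_{i\le j}m_i=O(m_j)$, and $T\pi_j\ge1/2$ by (7).

By (4) and Lemmas 1 and 11, the following hold for all $j$ with probability $1-O(1/T)$:

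- $|D^j|=O(m_j\log T)$;
- the loop passes from $j$ to $j+1$ in $O(2^{J-j}m_j\log T)$ rounds;
- band $j$ is selected in $O(T\pi_j\log T)$ rounds.

On this event, level zero costs $O(Tm_0\log T)$ queries and the core costs $O(m_J^2\log^2T)$. By (8), every other level and band costs $O(B\log^2T)$. The total is $O(B\log^3T)$.

The cap is thus exceeded with probability $O(1/T)$. Predicting zero costs at most one per round, so the cap adds $O(1)$ to the regret. $\blacksquare$

**Proof of Corollary 4.** Put $Q'=Q/(2C_\gamma\log^3T)$ and $R=\max\{R_1,R_2(Q'),R_3(Q')\}$. If $R>T$, always predict zero. Otherwise $B\le2Q'$, and Theorem 3 applies. $\blacksquare$

## Appendix C. Proofs for Section 3

It suffices to bound the average regret over a random instance drawn independently of the learner's coins.

### C.1 Proof of Theorem 5

Both instances use $\phi_t=\rho\sqrt m\,e_{c_t}\in\mathbb R^m$, with classes $c_t\in[m]$ and $\rho\le m^{-1/(2\gamma)}$. These vectors have norm at most one, and (3) gives (1). For $u\in\{\pm1\}^m$, the unit vector $f=u/\sqrt m$ predicts $\rho u_{c_t}$.

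**The term $R_1$.** Take $m=\lfloor R_1\rfloor$, $l=\lfloor T/m\rfloor$ and $\rho=(2l)^{-1/2}$. Then $\rho^2\le m/T\le m^{-1/\gamma}$. Present each class $l$ times with independent uniform sign labels, and pad with zero features and zero labels.

The learner's expected loss is at least $ml$. Let $u_c$ be the sign of the sum of the labels in class $c$. By Khintchine's inequality, that sum has expected absolute value at least $\sqrt{l/2}$. The average regret is at least $m(2\rho\sqrt{l/2}-\rho^2l)=m/2$.

**The term $R_2$.** Take an even $m\in[12Q/T,14Q/T]$ and $\rho=m^{-1/(2\gamma)}$. Fix $u$ with equally many entries of each sign. Draw the $c_t$ independently and uniformly, and draw $y_t\in\{\pm1\}$ with mean $\rho u_{c_t}$. The average regret is at least $\sum_t\mathbb E(\hat y_t-\rho u_{c_t})^2$.

Condition on the learner's coins and on all earlier rounds. A query $K_{ts}$ with $s<t$ tests whether $c_t$ equals one given class. Consider the execution of round $t$ in which all such tests fail.

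- Suppose it makes more than $m/4$ queries. With probability at least $3/4$, the real execution receives the same first $\lfloor m/4\rfloor$ answers. Then $\mathbb Eq_t\ge3m/16$.
- Otherwise, let $\hat y$ be its prediction. At least $m/4$ untested classes $c$ have $u_c\hat y\le0$. The expected squared error is then at least $\rho^2/4$.

In both cases,
$$\mathbb E(\hat y_t-\rho u_{c_t})^2\ge\frac{\rho^2}4\Big(1-\frac{16\,\mathbb Eq_t}{3m}\Big).$$
Removing the conditioning and summing gives at least $\rho^2T/8=\Omega(R_2(Q))$. $\blacksquare$

### C.2 Proof of Lemma 6

Condition on the learner's coins and on $y_1,\dots,y_{t-1}$. Put $\kappa=220\delta^2$. Modify the learner so that it stops and predicts zero instead of making more than $1/\kappa$ queries in round $t$. By Markov's inequality, this raises its expected loss by at most $\kappa\,\mathbb Eq_t$. Let $q\le1/\kappa$ be the number of queries of the modified learner in round $t$.

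Write $x=(U,V,W)$, with Gaussian density $\varphi$. Denote the rows of $U$ and $V$ by $u_s$ and $v_s$. For $\theta\in\{-1,0,1\}$, the *$\theta$-run* is the execution up to the prediction $\hat y_t$, with $y_t$ replaced by $\theta$ in the off-diagonal entries of (2). Its *pattern* is the list of queried pairs together with their rounds. There are finitely many patterns.

We will construct maps $\Phi_{\pm1}$ such that the $\theta$-run on $\Phi_\theta(x)$ receives the same answers as the $0$-run on $x$. In Steps 1–4, all sets and the number $q$ refer to that $0$-run.

**Step 1: the maps.** Let $\Gamma$ be the set of $s<t$ for which $K_{ts}$ is queried. We consider two cases.

If $q\le k$, put $A=\Gamma$.

If $q>k$, let $Y_{\rm old}$ consist of the indices that appear in more than $k/2$ queries before round $t$. Define $Y_{\rm new}$ in the same way from the queries of round $t$. Then
$$|Y_{\rm old}|+|Y_{\rm new}|\le4Q/k\le k/2,\qquad|Y_{\rm new}|\le4q/k.$$
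Put
$$X=\operatorname{cl}(Y_{\rm old}\cup Y_{\rm new}\cup\{t\}),\qquad A=\Gamma\cap X,\qquad S=\Gamma\setminus X.$$
Let $F$ contain both orderings of every queried pair of distinct indices outside $X$. This set satisfies the hypotheses of Lemma 13.

In both cases, let $\xi$ be the shortest vector satisfying
$$\langle\xi,u_s\rangle=\sqrt n\,\delta y_s\quad(s\in A),\qquad|\langle\xi,u_s\rangle|\le6\sqrt n\,\delta\quad(s<t).$$
Set $\xi=0$ if there is no such vector. If $q\le k$, the map $\Phi_\theta$ only replaces $u_t$ by $u_t-\theta\xi$.

If $q>k$, we need further corrections. Let $\Pi$ project onto the orthogonal complement of $\{v_s:s\in X\setminus\{t\}\}$. Define
$$\zeta_s=\Big(\delta y_s-\frac{\langle\xi,u_s\rangle}{\sqrt n}\Big)\mathbf 1\{s\in S\},\qquad\bar v=\frac{\sqrt n\,\Pi v_t}{\|\Pi v_t\|^2},\qquad z_s=\frac{\langle\bar v,v_s\rangle}{\sqrt n},\qquad\tau=\frac{\|\bar v\|^2}{2\sqrt n}.$$
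On the null set where $\Pi v_t=0$, set $\bar v=0$. Let $M_1$ and $M_2$ be the matrices of Lemma 13 for $\Delta_{ss'}=\zeta_sz_{s'}$ and $\Delta_{ss'}=\zeta_s\zeta_{s'}$, respectively. The map $\Phi_\theta$ is
$$u_t\mapsto u_t-\theta\xi,\qquad v_s\mapsto v_s-\theta\zeta_s\bar v\quad(s\in S),\qquad W\mapsto W+\theta M_1-\tau M_2.$$

For a fixed pattern, these formulas define a measurable bijection that preserves Lebesgue measure. Indeed, $u_t$ and $(v_s)_{s\in S}$ are translated by functions of rows that remain unchanged, and $W$ is translated by a function of $(U,V)$.

**Step 2: a good event.** Put $\lambda=L/(\delta^2\sqrt n)$. Let $\mathcal G$ be the event that the following three conditions hold.

- **(G1)** $U/\sqrt n$ and $V/\sqrt n$ satisfy the hypothesis of Lemma 12.
- **(G2)** If $q>k$, then $|\langle v_t,\Pi v_s\rangle|\le4\sqrt{(|Y_{\rm new}|+1)L}\,\|v_s\|$ for all $s\ne t$.
- **(G3)** If $q>k$, then $-\langle M_2,W\rangle\le\frac\lambda2\|M_2\|_{\rm F}^2+10qL/\lambda$.

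We claim that $\Pr(\mathcal G^c)\le4T^{-3}$.

For (G1), use $n\ge43200kL$. By Lemma 10(b) and a union bound over supports, it fails with probability at most $4T^{3k}e^{-n/32}\le2T^{-3}$.

For (G2), condition on all of $x$ except $v_t$. This fixes $Y_{\rm old}$, since earlier rounds never query the index $t$. Each candidate for $Y_{\rm new}$ then fixes $\Pi$. For a candidate of size $i$ and a fixed $s$, the Gaussian tail bound gives failure probability at most $2T^{-8(i+1)}$. There are at most $T^{i+1}$ such choices, so the sum over $i$ is at most $T^{-3}$.

For (G3), fix $U$, $V$ and candidates for $A$ and $S$. This fixes $\zeta$. Let $\mathcal W$ be the set of $W$ whose $0$-run has $q>k$ and produces these candidates. On each pattern, the map $\Psi(W)=W+\lambda M_2$ is a translation.

The map $\Psi$ is also injective on $\mathcal W$. To see this, form the matrix of the $0$-run from $(U,V,\Psi(W))$, and subtract $2\sigma\lambda\zeta_s\zeta_{s'}$ from each off-diagonal entry. The result agrees with the original matrix on all queried entries. Running the learner on it recovers the pattern, hence $M_2$, and hence $W$.

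Changing variables now gives
$$\mathbb E_W\Big[\mathbf 1_{\mathcal W}\exp\big(-\lambda\langle M_2,W\rangle-\tfrac12\lambda^2\|M_2\|_{\rm F}^2\big)\Big]\le1.$$
Let $i=|A|+|S|$. By Markov's inequality, the probability that $W\in\mathcal W$ and the exponent exceeds $5(i+1)L$ is at most $T^{-5(i+1)}$. There are at most $(2T)^i$ candidates of total size $i$, and $i+1\le2q$ on $\mathcal W$. So (G3) fails with probability at most $T^{-3}$, which proves the claim.

**Step 3: the answers are preserved.** On $\mathcal G$, Lemma 12 shows that the constraints defining $\xi$ are feasible. We check each kind of queried off-diagonal entry.

- For $s\in A$, the entry $N_{ts}$ changes by $-\theta\langle\xi,u_s\rangle/\sqrt n=-\theta\delta y_s$. The change in $W$ has no effect on row $t$, because $t\in X$.
- For $s\in S$, we have $z_t=1$, so $N_{ts}$ changes by $-\theta\langle\xi,u_s\rangle/\sqrt n-\theta\zeta_s=-\theta\delta y_s$.
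- For $s,s'\ne t$, nothing changes if $q\le k$. Otherwise the change in $V$ adds
$$-\theta(\zeta_sz_{s'}+\zeta_{s'}z_s)+2\tau\zeta_s\zeta_{s'}.$$
On $F$, the change in $W$ cancels this exactly. If either index lies in $X$, both changes vanish, since $\zeta$ and $z$ are zero on $X\setminus\{t\}$.

The change in $\sigma N_{ts}$ therefore cancels the signal $\theta a^2y_s$, and the diagonal of $K$ is constant. By induction over the queries, the $\theta$-run on $\Phi_\theta(x)$ coincides with the $0$-run on $x$.

In particular, $\Phi_\theta(x)$ determines the pattern, so $\Phi_\theta$ is injective on $\mathcal G$. Put $\Lambda_\theta=\varphi(\Phi_\theta(x))/\varphi(x)$, and let $\mathbb E_\theta$ denote expectation for the $\theta$-run. For every nonnegative function $g$ of the run,
$$\mathbb E_\theta[g]\ge\mathbb E_0[\mathbf 1_{\mathcal G}\Lambda_\theta\,g],\qquad\theta=\pm1. \tag{9}$$

**Step 4: the cost of the maps.** We show that on $\mathcal G$,
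$$\sqrt{\Lambda_1\Lambda_{-1}}\ge e^{-\kappa q}. \tag{10}$$
Lemma 12 gives $\|\xi\|^2\le4\delta^2q$. If $q\le k$, the left side of (10) equals $e^{-\|\xi\|^2/2}$, which suffices.

If $q>k$, the terms that are odd in $\theta$ cancel, leaving
$$-\log\sqrt{\Lambda_1\Lambda_{-1}}=\tfrac12\big(\|\xi\|^2+\|\zeta\|^2\|\bar v\|^2+\|M_1\|_{\rm F}^2+\tau^2\|M_2\|_{\rm F}^2\big)-\tau\langle M_2,W\rangle.$$

By (G1), $\|\Pi v_t\|\ge\sqrt n/2$ and $\|v_s\|\le2\sqrt n$. Thus $\|\bar v\|\le2$ and $\tau\le2/\sqrt n$. By (G2), for $s\ne t$,
$$|z_s|\le32\sqrt{\frac{5qL}{kn}}\le\frac{\sqrt q}k.$$
Also $|\zeta_s|\le7\delta$, and $\zeta$ has at most $q$ nonzero entries. It follows that
$$\|\zeta\|^2\|\bar v\|^2\le196\delta^2q,\qquad\|M_1\|_{\rm F}^2\le196\delta^2q,\qquad\|M_2\|_{\rm F}\le98k\delta^2.$$
Since $\delta\le1$ and $q>k$, the last bound gives $\tau^2\|M_2\|_{\rm F}^2\le\delta^2q$. Finally, (G3) gives
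$$-\tau\langle M_2,W\rangle\le\delta^2\big(98^2k^2L/n+20q\big)\le21\delta^2q.$$
The total is at most $220\delta^2q$, which proves (10).

**Step 5: conclusion.** For every real $y$,
$$\tfrac12\Lambda_1(y-1)^2+\tfrac12\Lambda_{-1}(y+1)^2\ge\frac{2\Lambda_1\Lambda_{-1}}{\Lambda_1+\Lambda_{-1}}.$$
By (9), $\mathbb E_0[\mathbf 1_{\mathcal G}(\Lambda_1+\Lambda_{-1})/2]\le1$. Using (9) again, then Cauchy–Schwarz and (10), the modified learner's expected loss is at least
$$\mathbb E_0\Big[\mathbf 1_{\mathcal G}\frac{2\Lambda_1\Lambda_{-1}}{\Lambda_1+\Lambda_{-1}}\Big]\ge\Big(\mathbb E_0\big[\mathbf 1_{\mathcal G}\sqrt{\Lambda_1\Lambda_{-1}}\big]\Big)^2\ge1-2\Pr(\mathcal G^c)-2\kappa\,\mathbb E_0[\mathbf 1_{\mathcal G}q].$$

Since $\kappa q\le1$, (10) gives $(\Lambda_1+\Lambda_{-1})/2\ge1/e$ on $\mathcal G$. Then (9) gives $\mathbb E_0[\mathbf 1_{\mathcal G}q]\le e\,\mathbb Eq_t$.

The original learner therefore has expected loss at least $1-8T^{-3}-(1+2e)\kappa\,\mathbb Eq_t$. The lemma follows because $(1+2e)\cdot220<1500$. $\blacksquare$

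### C.3 Proof of Theorem 7

If $Q>T^2$, then $R_3(Q)\le R_1$ and Theorem 5 applies. So assume $Q\le T^2$.

We may assume that the learner predicts in $[-1,1]$. Extend it to arbitrary symmetric matrices as follows: once its observations are inconsistent with every admissible instance, it stops querying and predicts zero. Its budget is then $Q$ on every input.

Take any $\sigma\le1/(20\sqrt n)$ and set
$$a=\Big(\frac{T\sigma^2}{3000Q}\Big)^{1/3}.$$
Then $1500\delta^2Q=aT/2$, $\delta\le1$, and $K_{tt}\le a^2+9\sigma\sqrt n\le1$.

By Lemma 10(b,c) and the Gaussian tail bound, with probability at least $1-T^{-2}$,
$$\|W\|\le3\sqrt n,\qquad|N_{tt}-8\sqrt n|\le12\sqrt L\quad\text{for all }t.$$
On this event, $K=a^2yy^\top+\sigma N+\sigma D$ with $D$ diagonal and
$$N\succeq0,\qquad\operatorname{rank}N\le3n,\qquad\operatorname{tr}N\le9T\sqrt n,\qquad0\preceq D\preceq24\sqrt L\,I.$$
So $K$ is the Gram matrix of vectors whose first coordinate is $ay_t$. The first coordinate vector has loss $T(1-a)^2\le T-aT$.

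Summing Lemma 6 shows that the learner's expected loss is at least $T-aT/2-1$. Conditioning on the event above lowers this by at most $4/T$. Hence some instance in the event has
$$\mathrm{Reg}\ge\frac{aT}2-2=\frac12\Big(\frac{T^4\sigma^2}{3000Q}\Big)^{1/3}-2. \tag{11}$$

Now choose $\sigma=c\,n^{1/2-1/\gamma}/\sqrt L$ for a small constant $c$. By Lemma 10(d) and (3),
$$\operatorname{tr}K^\gamma\le(a^2T)^\gamma+3^{1-\gamma}(9c)^\gamma T^\gamma+(24c)^\gamma\,Tn^{\gamma/2-1}.$$
Since $n\ge\sqrt T$ and $\gamma\ge2/3$, we have $Tn^{\gamma/2-1}\le T^{1/2+\gamma/4}\le T^\gamma$. Also $a\le c^{2/3}$. For small enough $c$, the right side is at most $T^\gamma$, so (1) holds.

As $n=O(\sqrt Q\log T)$, (11) gives regret $\tilde\Omega(R_3(Q))-2$. The additive constant is absorbed because $\mathcal R_\gamma(T,Q)=\Omega(1)$ by Theorem 5. $\blacksquare$

### C.4 Proofs of Corollaries 8 and 9

**Corollary 8.** For $\gamma\ge2/3$, combine Corollary 4 with Theorems 5 and 7.

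For the remaining claims, note that $R_2(Q)=R_1$ at $Q=Q_2$ and $R_3(Q)=R_1$ at $Q=Q_3$, where
$$Q_2=T^{\frac{1+2\gamma}{1+\gamma}},\qquad Q_3=T^{\frac{2\gamma(4+\gamma)}{(1+\gamma)(2+\gamma)}}.$$
We have $Q_3\le Q_2$ exactly when $\gamma\le2/3$. In that case $R_3(Q)\le R_1$ for $Q\ge Q_2$. Moreover, $R_3(Q)\le R_2(Q)$ for $Q\le Q_2$, because the ratio $R_3/R_2$ increases with $Q$. So Theorem 5 already matches Corollary 4.

For every $\gamma$, the threshold for regret $\tilde O(R_1)$ is $\max\{Q_2,Q_3\}=T^{\beta(\gamma)}$. $\blacksquare$

**Corollary 9.** The claim about VAW follows from Lemma 10(a), since $\log\det(I+K)\le\operatorname{tr}K$.

For the lower bound, we may assume $T\le Q\le T^2$. Use (11) with $\sigma=1/(20T\sqrt n)$. Then $a^2\le1/(2T)$, so $\operatorname{tr}K\le1$. The regret is at least $\tilde\Omega(T^{2/3}/\sqrt Q)-2$. $\blacksquare$

## Appendix D. Proofs of Auxiliary Lemmas

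### D.1 Proof of Lemma 11

The hypothesis extends to stopping times by conditioning on their values. Consider the time at which the count first reaches a given multiple of $\lceil2M\rceil$. By Markov's inequality, the count then grows by another $\lceil2M\rceil$ with conditional probability at most $1/2$. Induction on $i$ finishes the proof. $\blacksquare$

### D.2 Proof of Lemma 12

Given $x$, split $A^c$ into blocks $A_1,A_2,\dots$ of size $k$, in decreasing order of $|x_s|$. The last block may be smaller. Then $\sum_{i\ge2}\|x_{A_i}\|\le\|x_{A^c}\|_1/\sqrt k$, and so
$$\|x_A\|\le2\|G^\top x_{A\cup A_1}\|\le2\|G^\top x\|+4\|x_{A^c}\|_1/\sqrt k.$$

Apply the Hahn–Banach theorem to the functional $(G^\top x,x_{A^c})\mapsto\langle c,x_A\rangle$. It gives $\xi$ and $\eta$ with $\|\xi\|\le2\|c\|$ and $\|\eta\|_\infty\le4\|c\|/\sqrt k$ such that
$$\langle c,x_A\rangle=\langle\xi,G^\top x\rangle+\langle\eta,x_{A^c}\rangle\qquad\text{for all }x.$$
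Comparing coefficients gives $(G\xi)_A=c$ and $(G\xi)_{A^c}=-\eta$. $\blacksquare$

### D.3 Proof of Lemma 13

**Construction.** Put $l=\lceil72\log T\rceil$ and split $[n]$ into $l$ groups of size $600k$. For each $s$, let $B(s)$ contain one independent uniform element of each group. Write $B(S)=\bigcup_{s\in S}B(s)$.

Fix $S$ with $|S|\le3k$ and reveal its $l|S|$ choices one at a time. Each repeats an earlier choice with conditional probability at most $1/200$. The probability of more than $l|S|/24$ repeats is at most
$$(24e/200)^{l|S|/24}\le T^{-3|S|}.$$
By a union bound, we can fix the sets so that
$$|B(S)|\ge\tfrac{23}{24}\,l|S|\qquad\text{whenever }|S|\le3k. \tag{12}$$
Let $h_s=l^{-1/2}\mathbf 1_{B(s)}$.

**Closure.** Given $Y$, let $X$ be a largest set satisfying
$$X\supseteq Y,\qquad|X|\le3k,\qquad|B(X)|\le l\big(|Y|+\tfrac{11}{12}|X\setminus Y|\big),$$
with ties broken by a fixed rule. The set $Y$ itself satisfies these conditions. By (12), $|X\setminus Y|\le|Y|$, so $|X|\le2k$.

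Put $B'(S)=B(S)\setminus B(X)$. For $S$ disjoint from $X$,
$$|B'(S)|\ge\tfrac{11}{12}\,l\min\{|S|,k\}. \tag{13}$$
For $|S|\le k$, a violation would make $X\cup S$ a larger admissible set. Larger $S$ follow by monotonicity.

**Counting cells.** Call the elements of $B'(s)\times B'(s')$ the *cells* of the pair $(s,s')$. We claim that every $F$ as in the lemma has at least $\frac34l^2|F|$ distinct cells.

For $i\in[n]$, consider the pairs $(s,s')\in F$ with $i\in B'(s)$. Let $\lambda_i$ be their number, and let $S_i$ be the set of their second indices. We have $|S_i|\le\lambda_i$ and $\sum_i\lambda_i\le l|F|$. Applying (13) to each column of $F$ gives
$$\sum_i|S_i|\ge\tfrac{11}{12}\,l|F|.$$

The row sizes of $F$, divided by $k$, lie in $[0,1]$ and sum to at most $k$. They are therefore the inclusion probabilities of a random set $\mathcal S$ with $|\mathcal S|\le k$. By Jensen's inequality and (13),
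$$\sum_i\min\{\lambda_i,k\}\ge k\,\mathbb E|B'(\mathcal S)|\ge\tfrac{11}{12}\,l|F|.$$

Since $\min\{|S_i|,k\}\ge|S_i|+\min\{\lambda_i,k\}-\lambda_i$, we get $\sum_i\min\{|S_i|,k\}\ge\frac56l|F|$. The number of distinct cells is $\sum_i|B'(S_i)|$. By (13), this is at least $\frac{55}{72}l^2|F|$, which proves the claim.

**Interpolation.** For $\alpha\in\mathbb R^F$, define
$$\mathcal A\alpha=\frac1l\sum_{(s,s')\in F}\alpha_{ss'}\mathbf 1_{B'(s)}\mathbf 1_{B'(s')}^\top.$$
In each cell, the contributing coefficients satisfy $|\sum\alpha|\ge2\max|\alpha|-\sum|\alpha|$.

Apply the claim to every level set $\{|\alpha|>u\}\subseteq F$ and integrate over $u\ge0$. This shows that the maxima over the cells sum to at least $\frac34l^2\|\alpha\|_1$. Each pair has at most $l^2$ cells, so the entrywise $\ell_1$ norm of $\mathcal A\alpha$ is at least $\frac l2\|\alpha\|_1$.

The matrix $\mathcal A\alpha$ has at most $l^2k^2$ nonzero entries. Hence
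$$\|\mathcal A\alpha\|_{\rm F}\ge\frac{\|\alpha\|_1}{2k}.$$
The functional $\mathcal A\alpha\mapsto\langle\alpha,\Delta\rangle$ is thus well defined on the range of $\mathcal A$ and has norm at most $2k\|\Delta\|_\infty$.

Let $M$ be its representative in that range. It depends linearly on $\Delta$ and vanishes on the rows and columns indexed by $B(X)$. Taking $\alpha$ to be the indicator of $(s,s')$ gives $h_s^\top Mh_{s'}=\Delta_{ss'}$. $\blacksquare$
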